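# Predicting Plasticity at Every Horizon: Sharp Multi-Step Guarantees for Optimization Readiness

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagnostic of plasticity should forecast how much a checkpoint will improve on a new task. Wang et al. (2026) proposed optimization readiness and proved that it lower-bounds the gain of one step of stochastic gradient descent (SGD). We ask what a checkpoint can certify about $k$ steps. We first show by counterexamples that the hypotheses of the one-step theorem certify nothing from readiness at $k=2$, and that quadratic losses understate the cost of noise. We then prove a $k$-step descent inequality for smooth nonconvex losses. Its signal term is exact, and its noise term is tight within a factor of four and asymptotically exact. Under mean-square smoothness, we extend the one-step theorem to every $k$ with the same constant, by evaluating readiness at $k$ times the batch size, and we add an upper bound of the same order. This quantity determines exactly the best gain that any learning rule can guarantee from the same samples. Tuned SGD attains this optimum in the limits of low and high signal-to-noise ratio, and we find its exact rate of approach in the latter.

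## 1 Introduction

In deep continual learning, one network is trained on a stream of tasks. Over time it may respond less and less to further training, which is known as loss of plasticity (Lyle et al., 2023; Dohare et al., 2024). It is therefore useful to know, before training on a new task, whether the current checkpoint can still learn it.

Wang et al. (2026) measure trainability by the $k$-step gain $\mathcal G^{(k)}$, the expected fraction of the loss removed by $k$ steps of SGD. After showing that rank diagnostics can miss a complete loss of trainability, they introduce optimization readiness $\mathrm{OR}=SR$, the product of gradient strength and gradient reliability. Their main guarantee, for a $\beta$-smooth loss and learning rate $\eta$, is

$$
\mathcal G^{(1)}\ge \frac{\alpha(1-\alpha)}{\beta}\,\mathrm{OR},\qquad \alpha=\frac{\eta\beta}{R}\in(0,1). \tag{1}
$$

Their experiments go up to $k=100$, but (1) covers one step. This raises the question: how much gain do $S$ and $R$ guarantee at an arbitrary horizon?

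Iterating (1) requires the readiness of future checkpoints, which is unknown. Bounding the drift from the initial checkpoint avoids this, but loses a factor exponential in $k\eta\beta$. To reach long horizons, we compare SGD with a run on a quadratic loss through convex duality.

We make the following contributions.

1. We give two counterexamples to natural extrapolations of (1). Under its hypotheses, $\mathcal G^{(2)}$ can be arbitrarily negative while readiness stays bounded away from zero. Even at constant gradient variance, the cost of noise can grow linearly in $k$ (Section 3).

2. We lower-bound $\mathcal G^{(k)}$ for every $k$ and every $\eta\le1/\beta$, using the initial gradient and the variance along the run (Theorem 4.2). The bound matches the second counterexample.

3. Under mean-square smoothness, we obtain bounds that use only the initial checkpoint. With $R_k=kR/(1+(k-1)R)$ and $\mathrm{OR}_k=SR_k$, Theorem 4.5 gives, for every $k$,
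$$
\frac{\alpha(1-\alpha)}{\beta}\mathrm{OR}_k\le\mathcal G^{(k)}\le\frac{\alpha(1+3\alpha)}{\beta}\mathrm{OR}_k,\qquad \alpha=\frac{k\eta\beta}{R_k}\in(0,1].
$$
At equal $\alpha$, the certified gain exceeds that of (1) by a factor of order $\min\{k,1/R\}$.

4. We show that the minimax gain over all learning rules is exactly $\mathrm{OR}_k/(2\beta)$. As $\kappa=kR/(1-R)\to\infty$ with $R$ bounded away from one, the best guarantee for SGD is
$$
\frac{S}{2\beta}\Big(1-(1+o(1))\frac{\log^2\kappa}{8\kappa}\Big),
$$
and decaying the learning rate cannot remove the squared logarithm (Theorem 5.1).

## 2 Preliminaries and Problem Setup

We use the setting of Wang et al. (2026) and omit the fixed target task from the notation. Let $\ell(\theta;z)\ge0$ be the loss of the model with parameters $\theta\in\mathbb R^d$ on an input-label pair $z$. Write $\mathcal L(\theta)\doteq\mathbb E\,\ell(\theta;z)$ and $g\doteq\nabla\mathcal L$. The average gradient over a batch $\mathcal B$ of $m$ i.i.d. pairs is $\hat g_{\mathcal B}$.

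**Trainability target.** From a checkpoint $\theta_0=\theta$, SGD runs $\theta_{t+1}=\theta_t-\eta\hat g_{\mathcal B_t}(\theta_t)$ on independent batches. The $k$-step gain is

$$
\mathcal G^{(k)}\doteq\frac{\mathcal L(\theta)-\mathbb E\,\mathcal L(\theta_k)}{\mathcal L(\theta)}.
$$

**Optimization readiness.** Let $V(\theta)\doteq\mathbb E\|\hat g_{\mathcal B}(\theta)-g(\theta)\|^2$. Throughout, $\mathcal L(\theta)>0$, $g(\theta)\ne0$ and $V(\theta)<\infty$. Define

$$
S\doteq\frac{\|g(\theta)\|^2}{\mathcal L(\theta)},\qquad R\doteq\frac{\|g(\theta)\|^2}{\|g(\theta)\|^2+V(\theta)},\qquad \mathrm{OR}\doteq SR.
$$

Inequality (1) is Theorem 4.6 of Wang et al. (2026). It has two hypotheses.

**Assumption 2.1 (unbiasedness).** $\mathbb E\,\hat g_{\mathcal B}(\theta')=g(\theta')$ for all $\theta'$.

**Assumption 2.2 (smoothness).** $\mathcal L$ is differentiable and $g$ is $\beta$-Lipschitz.

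**Normalized dynamics.** Put

$$
F(x)\doteq\frac{\beta}{\|g(\theta)\|^2}\Big[\mathcal L\Big(\theta+\frac{\|g(\theta)\|}{\beta}x\Big)-\mathcal L(\theta)\Big].
$$

Then $F(0)=0$, $\nabla F$ is 1-Lipschitz, and $b\doteq\nabla F(0)$ is a unit vector. With $\lambda\doteq\eta\beta$ and $\xi_t\doteq(\hat g_{\mathcal B_t}(\theta_t)-g(\theta_t))/\|g(\theta)\|$, SGD becomes

$$
x_0=0,\qquad x_{t+1}=x_t-\lambda\big(\nabla F(x_t)+\xi_t\big), \tag{2}
$$

and

$$
\mathcal G^{(k)}=-\frac S\beta\,\mathbb EF(x_k). \tag{3}
$$

We abbreviate $\rho\doteq1-\lambda$, $r_t\doteq1-\rho^t$, $T\doteq k\lambda$ and $\sigma^2\doteq(1-R)/R$, with the convention $0^0=1$.

## 3 Theoretical Falsifications of Multi-Step Extrapolations

This section identifies two obstacles that a multi-step guarantee must account for.

**Regression Counterexample.** Assumptions 2.1 and 2.2 do not say how the noise changes after the first update. This already matters in linear regression.

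**Theorem 3.1.** *Fix $k\ge2$, $m\ge1$, $\eta,\beta>0$ and $R\in(0,1]$. There is a sequence of scalar least-squares tasks satisfying Assumptions 2.1 and 2.2, with checkpoints of reliability $R$, such that*

*(i) $\mathrm{OR}$ is bounded away from zero, and*

*(ii) $\mathcal G^{(k)}\to-\infty$.*

See Appendix B.1 for the proof. Any extension of (1) to $k\ge2$ therefore needs information about the noise away from the checkpoint.

**Rare-Example Counterexample.** Suppose next that $V$ is constant. For one step, a quadratic of curvature $\beta$ is the worst loss. On this quadratic with $\eta\beta\le1$, noise lowers the gain by at most $\eta V/(2\mathcal L(\theta))$ at every horizon. Nonconvex losses can be much worse.

**Theorem 3.2.** *Fix $k,m\ge1$, $\eta,\beta>0$, $R\in(0,1]$ and $\varepsilon\in(0,1)$. There is a two-parameter task, with a checkpoint of reliability $R$, such that*

*(i) every per-example loss is nonnegative and $\beta$-smooth, and $V$ is constant, and*

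*(ii) the gain satisfies*
$$
\mathcal G^{(k)}\le\frac{1-(1-\eta\beta)^{2k}}{2\beta}\,S-(1-\varepsilon)\frac{\beta\eta^2V}{\mathcal L(\theta)}\cdot\frac k4.
$$

The proof appears in Appendix B.2. In the construction, one rare example moves the parameters to a point where one coordinate has high loss and zero gradient. Later steps do not undo the damage.

## 4 Multi-Step Optimization Readiness

We first show that Theorem 3.2 is essentially the worst case. The main tool compares (2) with the run on the quadratic $\frac12(\|x+b\|^2-1)$ driven by the same errors. The gradient of that run at time $t$ is

$$
q_t\doteq\rho^tb+n_t,\qquad n_t\doteq-\lambda\sum_{s<t}\rho^{t-1-s}\xi_s.
$$

Let $v_t\doteq q_t-\nabla F(x_t)$ be the difference between the two gradients.

**Lemma 4.1 (pathwise comparison).** *Suppose Assumption 2.2 holds and $0<\lambda\le1$. For $1\le t<k$, set*
$$
\gamma_t\doteq\frac\lambda2\sum_{1\le s<k,\ s\ne t}\rho^{\max\{s,t\}}.
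$$
*Then $0\le\gamma_t\le\frac12$. For arbitrary vectors $\xi_0,\dots,\xi_{k-1}$ in (2),*
$$
F(x_k)\le\frac{\|q_k\|^2-1}{2}+\sum_{t=1}^{k-1}\frac{\lambda}{r_t}\Big(\langle n_t,v_t\rangle-\frac{1-\gamma_t}{2}\|v_t\|^2\Big).
$$

We prove the lemma in Appendix B.3. The two runs may separate exponentially fast, but their separation enters the bound through a negative square. Maximizing over $v_t$ leaves only noise terms.

**Theorem 4.2 (Multi-Step Descent Inequality).** *Suppose Assumptions 2.1 and 2.2 hold. Let $k\ge1$ and $0<\eta\le1/\beta$, and suppose $\mathbb EV(\theta_t)\le\bar V<\infty$ for $t<k$. Then*
$$
\mathcal G^{(k)}\ge\frac{1-(1-\eta\beta)^{2k}}{2\beta}\,S-\frac{\beta\eta^2\bar V}{\mathcal L(\theta)}\min\Big\{k-\frac12,\ \frac{k+6/(\eta\beta)}{4-2\eta\beta}\Big\}.
$$

The proof appears in Appendix B.4. By Theorem 3.2, the first term is exact and the second is tight within a factor of four, for every $k$ and $\eta\le 1/\beta$. This factor tends to one as $\eta\beta\to0$ and $k\eta\beta\to\infty$.

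At $k=1$ we may take $\bar V=V(\theta)$, so no hypothesis is added. The bound is then the usual expected descent inequality, $\mathcal G^{(1)}\ge\alpha(1-\alpha/2)\mathrm{OR}/\beta$, which implies (1).

To obtain a diagnostic, we must remove $\bar V$, which depends on the future run. It suffices to impose smoothness in mean square, a standard condition in stochastic optimization (Arjevani et al., 2023).

**Assumption 4.3 (mean-square smoothness).** $\mathbb E\|\hat g_{\mathcal B}(\theta')-\hat g_{\mathcal B}(\theta'')\|^2\le\beta^2\|\theta'-\theta''\|^2$ for all $\theta',\theta''$.

This holds whenever the per-example losses are $\beta$-smooth, and it allows $V$ to be unbounded. Together with Assumption 2.1, it implies Assumption 2.2 by Jensen's inequality.

**Definition 4.4 ($k$-step optimization readiness).**
$$
R_k\doteq\frac{\|g(\theta)\|^2}{\|g(\theta)\|^2+V(\theta)/k}=\frac{kR}{1+(k-1)R},\qquad \mathrm{OR}_k\doteq SR_k.
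$$

Thus $\mathrm{OR}_k$ is readiness at batch size $km$. It needs no measurement beyond $S$ and $R$.

**Theorem 4.5 (Optimization Readiness Bounds the $k$-Step Gain).** *Suppose Assumptions 2.1 and 4.3 hold. Let $k\ge1$ and $0<\eta\le R_k/(k\beta)$, and put $\alpha\doteq k\eta\beta/R_k$. Then*
$$
\frac{\alpha(1-\alpha)}{\beta}\,\mathrm{OR}_k\le\mathcal G^{(k)}\le\frac{\alpha(1+3\alpha)}{\beta}\,\mathrm{OR}_k.
$$
*For $\alpha=1$ we also have $\mathcal G^{(k)}\ge(1-3\sqrt{R_k})\,\mathrm{OR}_k/(2\beta)$.*

See Appendix B.5 for the proof.

Because the bound is two-sided, it also gives a ranking guarantee. If two checkpoints are trained with the same $\alpha<1$, then $\mathrm{OR}_k$ orders their gains correctly whenever its two values differ by a factor greater than $(1+3\alpha)/(1-\alpha)$. If they share $\eta$ instead, the leading term is $\alpha\mathrm{OR}_k/\beta=k\eta S$, and reliability controls only the relative error. This agrees with the Fashion-MNIST results of Wang et al. (2026), where $S$ ranks almost as well as $\mathrm{OR}$.

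## 5 Optimality of the Guarantee

We now determine how much a better analysis or a better optimizer could add.

**Minimax gain.** Fix $\beta$ and $m$. Let $\mathcal C(R)$ contain all models, losses, tasks and checkpoints, in any dimension, that satisfy Assumptions 2.1 and 4.3 and have reliability $R$. The best guarantee for SGD, in units of $S/(2\beta)$, is

$$
\Gamma_k(R)\doteq\sup_{\eta>0}\ \inf_{\mathcal C(R)}\frac{2\beta\,\mathcal G^{(k)}}{S}.
$$

Define $\Gamma_k^*(R)$ in the same way, with the supremum over all learning rules. A rule knows the model, the loss, $\theta$, $\beta$, $S$ and $R$. It receives $km$ i.i.d. samples and returns a possibly random parameter vector in place of $\theta_k$.

**Theorem 5.1 (Optimization Readiness Is the Minimax Gain).**

*(i) For all $k\ge1$ and $R\in(0,1]$, we have $\Gamma_k^*(R)=R_k$. That is, the minimax gain is $\mathrm{OR}_k/(2\beta)$.*

*(ii) For all $k\ge1$ and $R\in(0,1]$,*
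$$
\max\Big\{\frac12,\ 1-3\sqrt{R_k}\Big\}R_k\le\Gamma_k(R)\le R_k.
$$

*(iii) Fix $R_{\max}<1$ and let $\kappa\doteq kR/(1-R)$. As $\kappa\to\infty$, uniformly over $R\le R_{\max}$,*
$$
1-\Gamma_k(R)=(1+o(1))\frac{\log^2\kappa}{8\kappa}.
$$
*If the supremum defining $\Gamma_k$ is taken over all deterministic schedules $\eta_t\in[0,1/\beta]$, the left side is still at least $(1-o(1))\log^2\kappa/(32\kappa)$.*

The proof appears in Appendix B.6.

**Interpretation.** The number $\kappa$ is the signal-to-noise ratio of the gradient pooled over all $k$ batches, and $R_k=\kappa/(1+\kappa)$. One step on the pooled batch attains the minimax value. SGD always attains half of it, and a fraction tending to one when $\kappa\to0$ or in the regime of (iii). In that regime, SGD falls short of the limiting gain $S/(2\beta)$ by a relative amount of order $\log^2\kappa/\kappa$, whereas the pooled step falls short by $1/(1+\kappa)$.

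## 6 Related Work

**Diagnostics of Plasticity.** The closest work is Wang et al. (2026), to whom the $k$-step gain, $S$, $R$, $\mathrm{OR}$ and inequality (1) are due. Zhao et al. (2026) show in a two-unit ReLU model that population gradient flow can mispredict how quickly finite-batch SGD adapts. Their mechanism depends on nonsmooth gates and lies outside Assumption 4.3.

**Gradient Noise and Batch Size.** The form of $R_k$ appears in McCandlish et al. (2018), who derive the best one-step improvement at a given batch size from a quadratic approximation. Comparing $k$ small steps with one large step underlies the linear scaling heuristic of Goyal et al. (2017). Drift bounds for local SGD (Karimireddy et al., 2020) give progress of order $k\eta\|g\|^2$ when $k\eta\beta$ is small and the variance is uniformly bounded. The proof of Theorem 4.5 refines this kind of argument so that it keeps the constant of (1) and uses the variance at one point. The converse in Theorem 5.1(i) is the classical Gaussian mean lower bound associated with Pinsker (1980), applied to trainability. We include its short proof.

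**Sharp Analyses of Gradient Methods.** Exact nonconvex rates for the gradient norm are known for deterministic gradient descent (Abbaszadehpeivasti et al., 2021; Rotaru et al., 2024). For convex losses, Cortild et al. (2025) prove SGD bounds whose noiseless term is optimal, and Grimmer and Shen (2026) determine the exact worst case of the last iterate. Those SGD bounds refer to a minimizer. Theorem 4.2 has an optimal noiseless term without convexity and refers to the initial gradient.

Lemma 4.1 builds on the view of a gradient step as a difference-of-convex step, and on the associated duality (Toland, 1978; Pham Dinh and Le Thi, 1997). Rare large jumps, as in Theorem 3.2, are an established device in SGD lower bounds (for example, Fatkhullin et al., 2025). We know of no earlier version of Lemma 4.1, Theorem 4.2 or Theorem 5.1(iii).

## 7 Discussion and Conclusion

Under mean-square smoothness, gradient strength and reliability at one checkpoint determine the best gain that can be guaranteed at every horizon. That gain is $\mathrm{OR}_k/(2\beta)$. It grows almost linearly for about $1/R$ steps and then saturates at $S/(2\beta)$.

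Three limitations remain. First, when $\kappa$ is of order one, we determine the guarantee for SGD itself only within a factor of two. Second, the lower-bound tasks are worst-case constructions, and particular networks may gain much more over long horizons. Third, ReLU networks generally violate Assumption 4.3. Theorem 4.2 applies to them only when the population loss is smooth and the variance along the run is controlled.

## Appendix A: Math Background

**Theorem A.1** (Rockafellar and Wets, 1998, Propositions 11.3 and 12.60). *Let $h:\mathbb R^d\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $h^*(u)\doteq\sup_x\{\langle u,x\rangle-h(x)\}$. Then the extended-valued function $K\doteq h^*-\|\cdot\|^2/(2L)$ is convex. If $u=\nabla h(x)$, then $h^*(u)$ is finite and $x\in\partial h^*(u)$. Consequently, $x-u/L\in\partial K(u)$.*

## Appendix B: Proof of Theoretical Results

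Under the hypotheses of Theorem 4.2 or Theorem 4.5, induction on $t$ shows that $x_t$ is square integrable for $t\le k$, and $\xi_t$ for $t<k$. Since $|F(x)|\le\|x\|+\|x\|^2/2$, the expectations along SGD below are finite.

In the constructions we take $\beta=1$ and learning rate $\lambda$. Multiplying the loss by $\beta$ gives the general case.

### B.1 Proof of Theorem 3.1

Let $p\in(0,\frac12)$. The input $a>0$ satisfies $a^2=1/(2p)$ with probability $p$, and $a^2=1/(2(1-p))$ otherwise. Thus

$$
\mathbb Ea^2=1,\qquad \mathbb Ea^{-2}\in[1,2],\qquad \mathbb Ea^4\ge\frac1{4p}.
$$

Let $\zeta$ be independent of $a$, with mean $1$ and variance $m\sigma^2$, and let the label be $y=-\zeta/a$. The loss $\frac12(\theta a-y)^2$ has gradient $a^2\theta+\zeta$. Hence

$$
\mathcal L(\theta)=\mathcal L(0)+\tfrac12\big((\theta+1)^2-1\big),\qquad \mathcal L(0)=\tfrac12(1+m\sigma^2)\,\mathbb Ea^{-2},
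$$

and both assumptions hold. At the checkpoint $\theta=0$ we have $g=1$, $V=\sigma^2$ and $S\ge1/(1+m\sigma^2)$. This proves (i).

The update is $\theta_{t+1}=\theta_t-\lambda(A_t\theta_t+Z_t)$, where $A_t$ and $Z_t$ are the batch means of $a^2$ and $\zeta$. Put $D\doteq\lambda^2\operatorname{Var}(A_t)$, which tends to infinity as $p\to0$. Since $A_t$ is independent of $(\theta_t,Z_t)$, conditioning on this pair gives

$$
\mathbb E(\theta_{t+1}+c)^2\ge D\,\mathbb E\theta_t^2\qquad\text{for every constant }c.
$$

As $\mathbb E\theta_1^2\ge\lambda^2$, we get $\mathbb E(\theta_k+1)^2\ge\lambda^2D^{k-1}\to\infty$. Since $\mathcal L(0)$ stays bounded, (ii) follows. ∎

### B.2 Proof of Theorem 3.2

For $c>0$, let $\varphi$ be the even function with $\varphi(0)=0$ and

$$
\varphi'(s)=\begin{cases}s,&0\le s\le c,\\ 2c-s,&c\le s\le2c,\\ s-2c,&s\ge2c.\end{cases}
$$

It is 1-smooth, nonnegative and nondecreasing in $|s|$. Moreover, $\varphi'(\pm2c)=0$ and $\varphi(\pm2c)=c^2$.

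For large $M$, put $p\doteq\sigma^2/(mM^2)$ and $c\doteq\lambda M/2$. The label $z$ equals $\pm mM$ with probability $p/2$ each, and is zero otherwise. The model outputs its parameter $x\in\mathbb R^2$, and the loss is

$$
\ell(x;z)\doteq\tfrac12(x^{(1)}+1)^2+\varphi(x^{(2)})+zx^{(2)}+C.
$$

Since $\varphi$ grows quadratically, a large constant $C$ makes the loss nonnegative. We have $V\equiv pmM^2=\sigma^2$, and the gradient at the checkpoint $0$ is $(1,0)$. This proves (i).

The first coordinate satisfies $x_k^{(1)}+1=\rho^k$. Suppose exactly one of the $km$ labels is nonzero. Then the second coordinate stays at $0$ until that label arrives, jumps to $\pm\lambda M=\pm2c$, and stays there. Therefore

$$
\mathbb E\varphi(x_k^{(2)})\ge kmp(1-p)^{km-1}c^2=(1-p)^{km-1}\frac{k\lambda^2\sigma^2}{4}.
$$

For large $M$, it follows that

$$
\mathbb EF(x_k)\ge\frac{\rho^{2k}-1}{2}+(1-\varepsilon)\frac{k\lambda^2\sigma^2}{4}. \tag{4}
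$$

By (3) and the identity $S\lambda^2\sigma^2/\beta=\beta\eta^2V/\mathcal L(\theta)$, this is (ii). ∎

### B.3 Proof of Lemma 4.1

First, $0\le2\gamma_t\le\lambda\sum_{s\ge1}\rho^s\le1$.

Define $h(x)\doteq\frac12(\|x+b\|^2-1)-F(x)$. Its gradient $b+x-\nabla F(x)$ is monotone and 2-Lipschitz. Also $h(0)=0$ and $\nabla h(0)=0$. Hence $h$ is convex and $0\le h(x)\le\|x\|^2$. By Theorem A.1,

$$
K\doteq h^*-\tfrac14\|\cdot\|^2
$$

is convex. The two bounds on $h$ give $K(0)=0$ and $K\ge0$.

Put $w_t\doteq\lambda\sum_{s<t}v_s$. Since $v_0=0$, we have $w_1=0$. Subtracting $q_{t+1}=q_t-\lambda(q_t+\xi_t)$ from (2) shows that

$$
x_t=q_t-b+w_t=-r_tb+n_t+w_t. \tag{5}
$$

Consequently, $u_t\doteq\nabla h(x_t)=w_t+v_t$ and $w_{t+1}=\rho w_t+\lambda u_t$. In particular, $K_t\doteq K(w_t)$ is finite by induction.

*Step 1: passing to the dual.* By definition of the conjugate, $h(x_k)\ge\langle w_k,x_k\rangle-K_k-\frac14\|w_k\|^2$. Substituting this and (5) into $F(x_k)=\frac12(\|x_k+b\|^2-1)-h(x_k)$ gives

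$$
F(x_k)\le\frac{\|q_k\|^2-1}{2}+\langle b,w_k\rangle+K_k-\frac14\|w_k\|^2. \tag{6}
$$

This proves the case $k=1$. From now on $k\ge2$, and unmarked sums run over $1\le t<k$.

*Step 2: removing the initial gradient.* Convexity and the inclusion $x_t-u_t/2\in\partial K(u_t)$ give

$$
K_{t+1}-K_t\le\lambda\big(K(u_t)-K(w_t)\big)\le\lambda\Big\langle x_t-\frac{u_t}2,\,v_t\Big\rangle=\lambda\Big\langle-r_tb+n_t+\frac{w_t-v_t}{2},\,v_t\Big\rangle.
$$

Divide by $r_t$ and sum. The terms containing $b$ add up to $-\langle b,w_k\rangle$. Since $K_1=0$, $K\ge0$ and $0<r_1\le r_2\le\dots\le1$,

$$
\sum_t\frac{K_{t+1}-K_t}{r_t}=\frac{K_k}{r_{k-1}}+\sum_{t=2}^{k-1}\Big(\frac1{r_{t-1}}-\frac1{r_t}\Big)K_t\ge K_k.
$$

Therefore

$$
\langle b,w_k\rangle+K_k\le\sum_t\frac\lambda{r_t}\Big\langle n_t+\frac{w_t-v_t}{2},\,v_t\Big\rangle.
$$

Expanding $\|w_t+\lambda v_t\|^2$ and telescoping gives $\frac14\|w_k\|^2\ge\frac\lambda2\sum_t\langle w_t,v_t\rangle$. Insert both estimates into (6) and use $1/r_t-1=\rho^t/r_t$:

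$$
F(x_k)\le\frac{\|q_k\|^2-1}{2}+\sum_t\frac\lambda{r_t}\Big(\langle n_t,v_t\rangle-\frac12\|v_t\|^2+\frac{\rho^t}{2}\langle w_t,v_t\rangle\Big). \tag{7}
$$

*Step 3: absorbing the cross terms.* Since $r_s\le r_t$ for $s<t$,

$$
\begin{aligned}
\sum_t\frac{\lambda\rho^t}{2r_t}\langle w_t,v_t\rangle
&=\frac{\lambda^2}{2}\sum_{1\le s<t<k}\frac{\rho^t}{r_t}\langle v_s,v_t\rangle\\
&\le\frac{\lambda^2}{4}\sum_{1\le s<t<k}\rho^t\Big(\frac{\|v_s\|^2}{r_s}+\frac{\|v_t\|^2}{r_t}\Big)
=\sum_t\frac{\lambda\gamma_t}{2r_t}\|v_t\|^2.
\end{aligned}
$$

Substituting into (7) completes the proof. ∎

### B.4 Proof of Theorem 4.2

Put $\bar\sigma^2\doteq\bar V/\|g(\theta)\|^2$ and $\nu_t\doteq\mathbb E\|n_t\|^2$. The $\xi_t$ are martingale differences. Hence $\mathbb E\|q_k\|^2=\rho^{2k}+\nu_k$ and, for $t\le k$,

$$
\nu_t=\lambda^2\sum_{s<t}\rho^{2(t-1-s)}\,\mathbb E\|\xi_s\|^2\le\lambda\bar\sigma^2\frac{1-\rho^{2t}}{2-\lambda}. \tag{8}
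$$

The bracket in Lemma 4.1 is at most $\|n_t\|^2/(2(1-\gamma_t))$. Since $1-\rho^{2t}=r_t(1+\rho^t)$, we obtain

$$
\mathbb EF(x_k)\le\frac{\rho^{2k}-1}{2}+\lambda\bar\sigma^2N,\qquad
N\doteq\frac1{2(2-\lambda)}\Big[1-\rho^{2k}+\lambda\sum_{t=1}^{k-1}\frac{1+\rho^t}{1-\gamma_t}\Big]. \tag{9}
$$

By (3), it remains to show that

$$
N\le\min\Big\{\lambda\Big(k-\frac12\Big),\ \frac{T+6}{4-2\lambda}\Big\}. \tag{10}
$$

We use two facts: $1/(1-\gamma_t)\le1+2\gamma_t$, and $\sum_t\gamma_t=\lambda\sum_{t=1}^{k-1}(t-1)\rho^t$.

For the first bound, $1+\rho^t\le2-\lambda$ when $t\ge1$, and $(1-\rho^{2k})/(2-\lambda)=\lambda\sum_{t=0}^{k-1}\rho^{2t}$. Thus

$$
2N\le\lambda\Big[k+\sum_{t=1}^{k-1}\big(\rho^{2t}+2\lambda(t-1)\rho^t\big)\Big].
$$

By the arithmetic-geometric mean inequality, $1-\rho^{2t}=\lambda\sum_{j=0}^{2t-1}\rho^j\ge2\lambda t\rho^t$. Each summand above is therefore at most one, and $2N\le\lambda(2k-1)$.

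For the second bound, $(1+\rho^t)(1+2\gamma_t)\le1+\rho^t+4\gamma_t$. Also $\lambda\sum_t\rho^t\le1$ and

$$
\lambda\sum_t\gamma_t\le\lambda^2\sum_{t\ge1}(t-1)\rho^t=\rho^2\le1.
$$

The square bracket in (9) is thus at most $1+T+1+4$. This proves (10). ∎

### B.5 Proof of Theorem 4.5

Put $\tau\doteq\lambda\sigma^2$. Since $1/R_k=1+\sigma^2/k$, we have $\alpha=T+\tau\le1$ and $T=\alpha R_k$. Write $\|X\|_{L^2}\doteq(\mathbb E\|X\|^2)^{1/2}$.

*Step 1: coupling with one pooled step.* Let $\hat b_t\doteq\hat g_{\mathcal B_t}(\theta)/\|g(\theta)\|$ and $\bar x_t\doteq-\lambda\sum_{s<t}\hat b_s$. The $\hat b_t$ are independent, with mean $b$ and total variance $\sigma^2$. Hence $\|\bar x_t\|_{L^2}^2=t\lambda(t\lambda+\tau)$.

Let $W_t\doteq\|x_t-\bar x_t\|_{L^2}$. Applying Assumption 4.3 conditionally on $x_t$ gives

$$
W_{t+1}\le W_t+\lambda\|x_t\|_{L^2}\le(1+\lambda)W_t+\lambda\sqrt{t\lambda(t\lambda+\tau)}.
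$$

For $s\in[t\lambda,(t+1)\lambda]$ we have $(1+\lambda)^{k-1-t}\le e^{T-s}$. Unrolling the recursion and applying Cauchy–Schwarz,

$$
W_k\le\int_0^Te^{T-s}\sqrt{s(s+\tau)}\,ds\le W,
$$

where

$$
W^2\doteq I\big(I+\tau(e^T-1)\big),\qquad I\doteq e^T-1-T.
$$

Let $Y\doteq\|\bar x_k+b\|_{L^2}$, so that $Y^2=(1-T)^2+T\tau=1-2T+T\alpha$. Smoothness gives $2F(x)\le\|x+b\|^2-1$. Therefore

$$
2\,\mathbb EF(x_k)\le(Y+W)^2-1. \tag{11}
$$

*Step 2: a scalar inequality.* We claim that

$$
(Y+W)^2\le Y^2+T\alpha. \tag{12}
$$

By continuity, assume $T<1$. Put $c\doteq T^2(1+T)/2\in(0,1)$, so that $1-c=(1-T)(2+2T+T^2)/2$. Since $(Y+W)^2\le Y^2/(1-c)+W^2/c$, it suffices to prove

$$
\frac{c}{1-c}Y^2+\frac{W^2}{c}\le T(T+\tau). \tag{13}
$$

Both sides are affine in $\tau\in[0,1-T]$, so we check the two endpoints. The power series of $I$ and the inequality $2(e-8/3)<1/9$ give

$$
I\le\frac{T^2}{2}\Big(1+\frac T3+\frac{T^2}{9}\Big)\le c.
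$$

At $\tau=0$, the first term of (13) is $T^2(1-T^2)/(2+2T+T^2)\le T^2(1-T)/2$. The second is $I^2/c\le T^2(1+T)/2$. Their sum is at most $T^2$, as required.

At $\tau=1-T$, we have $Y^2=1-T$ and

$$
I+\tau(e^T-1)=(2-T)e^T-2=\sum_{j\ge1}\frac{2-j}{j!}T^j\le T\Big(1-\frac{T^2}6-\frac{T^3}{12}\Big). \tag{14}
$$

Multiply this by the bound on $I$, and discard the negative terms of degree above three in the product of the two parentheses. The left side of (13) is then at most

$$
\frac{T^2(1+T)}{1+(1+T)^2}+\frac{T}{1+T}\Big(1+\frac T3-\frac{T^2}{18}-\frac{5T^3}{36}\Big).
$$

This is at most $T$ exactly when

$$
\frac{(1+T)^2}{1+(1+T)^2}\le\frac23+\frac T{18}+\frac{5T^2}{36}.
$$

The left side is concave on $[0,1]$, so it lies below its tangent at $1$, which is $(16+4T)/25$. The right side exceeds this tangent by $(125T^2-94T+24)/900$. That quadratic is positive because $94^2<4\cdot125\cdot24$. This proves (12).

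*Step 3: the three bounds.* By (11) and (12), $\mathbb EF(x_k)\le-T(1-\alpha)$. With (3), this is the lower bound.

For the upper bound, smoothness gives $-2F(x)\le\|x-b\|^2-1$. Put $Z\doteq\|\bar x_k-b\|_{L^2}$, so that $Z^2=1+2T+T\alpha\le4$. Since $I\le T^2$ and $e^T-1\le2T$,

$$
W\le I+\frac\tau2(e^T-1)\le T\alpha\le1.
$$

Therefore

$$
-\mathbb EF(x_k)\le\frac{Z^2-1}{2}+ZW+\frac{W^2}{2}\le T+\frac{T\alpha}{2}+2T\alpha+\frac{T\alpha}{2}=T(1+3\alpha).
$$

Finally, let $\alpha=1$. Then $T=R_k$ and $Y^2=1-T$, and (14) gives $W^2\le IT\le T^3$. By (11),

$$
-2\,\mathbb EF(x_k)\ge T-2W-W^2\ge T(1-3\sqrt T).
$$

This is the last claim. ∎

### B.6 Proof of Theorem 5.1

**Part (i).** Take one step on the pooled batch of size $km$, with $\eta=R_k/\beta$. The one-step case of Theorem 4.2 gives a gain of at least $SR_k/(2\beta)$. Hence $\Gamma_k^*(R)\ge R_k$.

For the converse, let $d\ge3$ and take the checkpoint $0$ with

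$$
\ell(x;y)=\tfrac12\|x-y\|^2,\qquad y\sim\mathcal N\Big(\mu,\frac{m\sigma^2}{d}I_d\Big),\qquad\|\mu\|=1.
$$

These tasks belong to $\mathcal C(R)$ and share the same $S$. A rule with output $\hat x$ has gain $\frac S2(1-\mathbb E\|\hat x-\mu\|^2)$. This settles $R=1$, so assume $R<1$ and recall that $\kappa=k/\sigma^2$.

Draw $\mu$ uniformly from the unit sphere. Given $\mu$, the sample mean $\bar y$ has law $\mathcal N(\mu,I_d/(\kappa d))$. The posterior density of $\mu$ given all samples is proportional to $\exp(\kappa d\langle\bar y,\mu\rangle)$.

Put $c\doteq\kappa d\|\bar y\|$ and $U\doteq\langle\mu,\bar y\rangle/\|\bar y\|$. The posterior density of $U$ on $[-1,1]$ is proportional to $e^{cu}(1-u^2)^{(d-3)/2}$. By symmetry, the posterior mean of $\mu$ has length $A\doteq\mathbb E[U\mid\bar y]\in[0,1)$. The posterior mean minimizes squared error, so every rule has average risk at least $1-\mathbb EA^2$. Thus $\Gamma_k^*(R)\le\mathbb EA^2$.

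Integrating the derivative of $e^{cu}(1-u^2)^{(d-1)/2}$ over $[-1,1]$ gives

$$
(d-1)A=c\,\mathbb E[1-U^2\mid\bar y]\le c(1-A^2).
$$

The function $\psi(a)\doteq a/(1-a)^2$ is convex and strictly increasing on $[0,1)$, and $\psi(R_k)=\kappa(\kappa+1)$. By Jensen's inequality and $\mathbb E\|\bar y\|^2=1+1/\kappa$,

$$
\psi(\mathbb EA^2)\le\mathbb E\psi(A^2)\le\frac{\mathbb Ec^2}{(d-1)^2}=\frac{d^2}{(d-1)^2}\,\psi(R_k).
$$

Letting $d\to\infty$ yields $\Gamma_k^*(R)\le R_k$.

**Part (ii).** The upper bound follows from (i). The lower bounds are Theorem 4.5 with $\alpha=\frac12$ and $\alpha=1$.

**Part (iii), the guarantee.** Put $\sigma_0^2\doteq(1-R_{\max})/R_{\max}$. Since $k=\kappa\sigma^2\ge\kappa\sigma_0^2$, we have $k\to\infty$ and $\log\kappa=O(\log k)$. Choose $T=\frac12\log\kappa$, so that $\lambda=O(\log k/k)$. Fix $\varepsilon\in(0,\frac12]$. All estimates below are uniform over $\mathcal C(R)$ and $R\le R_{\max}$.

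We first bound the growth of the noise. With $\hat b_t$ as in Appendix B.5, the vector $\xi_t-(\hat b_t-b)$ is a centered difference of normalized batch gradients. By Assumption 4.3 and (5), its conditional second moment is at most

$$
\begin{aligned}
\|x_t\|^2-\|\nabla F(x_t)-b\|^2
&=\|q_t-b+w_t\|^2-\|q_t-b-v_t\|^2\\
&\le2\langle q_t-b,\,w_t+v_t\rangle+\|w_t\|^2\\
&\le\frac{\varepsilon^2}{2}\|q_t-b\|^2+\frac5{\varepsilon^2}\big(\|w_t\|^2+\|v_t\|^2\big).
\end{aligned}
$$

Now use $\|a+a'\|^2\le(1+\varepsilon)\|a\|^2+(2/\varepsilon)\|a'\|^2$ and $\mathbb E\|q_t-b\|^2=r_t^2+\nu_t\le1+\nu_t$. We obtain $\mathbb E\|\xi_t\|^2\le\sigma_\varepsilon^2+\chi_t$, where

$$
\sigma_\varepsilon^2\doteq(1+\varepsilon)\sigma^2+\varepsilon,\qquad
\chi_t\doteq\nu_t+\frac{10}{\varepsilon^3}\,\mathbb E\big(\|w_t\|^2+\|v_t\|^2\big).
$$

Set $X\doteq\lambda^2\sum_{t<k}\chi_t$ and $\mathcal E\doteq\lambda\sum_{t<k}\mathbb E\|v_t\|^2$. The identity in (8) gives, for $t\le k$,

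$$
\nu_t\le\lambda\sigma_\varepsilon^2\frac{1-\rho^{2t}}{2-\lambda}+X\le\lambda\sigma_\varepsilon^2+X. \tag{15}
$$

By Cauchy–Schwarz, $\mathbb E\|w_t\|^2\le T\mathcal E$. Hence

$$
X\le\lambda T(\lambda\sigma_\varepsilon^2+X)+10\varepsilon^{-3}\lambda(T^2+1)\mathcal E.
$$

For large $\kappa$ we have $\lambda T\le\frac12$, and then

$$
X\le2\lambda^2T\sigma_\varepsilon^2+20\varepsilon^{-3}\lambda(T^2+1)\mathcal E. \tag{16}
$$

We next apply Lemma 4.1, keeping part of its negative term. Since $\gamma_t\le\frac12$,

$$
\langle n_t,v_t\rangle-\frac{1-\gamma_t}{2}\|v_t\|^2\le\frac{\|n_t\|^2}{2(1-\varepsilon)(1-\gamma_t)}-\frac\varepsilon4\|v_t\|^2.
$$

Using the first inequality in (15), the bound $1/r_t\ge1$ and the definition of $N$ in (9),

$$
\mathbb EF(x_k)\le\frac{\rho^{2k}-1}{2}+\frac{\lambda\sigma_\varepsilon^2N}{1-\varepsilon}+HX-\frac\varepsilon4\mathcal E,\qquad H\doteq\frac12+2\sum_{t=1}^{k-1}\frac\lambda{r_t}.
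$$

From $\rho^t\le1/(1+t\lambda)$ we get $\lambda/r_t\le\lambda+1/t$, so $H=O(\log k)$. Thus $\lambda(T^2+1)H=O(\log^4k/k)\to0$. By (16), for large $\kappa$,

$$
HX\le\lambda\sigma_\varepsilon^2+\frac\varepsilon4\mathcal E.
$$

The terms in $\mathcal E$ cancel. Since $\rho^{2k}\le e^{-2T}=1/\kappa$, we conclude that

$$
1-\Gamma_k(R)\le\frac1\kappa+2\lambda\sigma_\varepsilon^2\Big(\frac N{1-\varepsilon}+1\Big).
$$

By (10), $N\le(1+o(1))T/4$. Also $\lambda\sigma^2=T/\kappa$. Therefore

$$
1-\Gamma_k(R)\le\Big(\frac{1+\varepsilon+\varepsilon/\sigma_0^2}{1-\varepsilon}+o(1)\Big)\frac{\log^2\kappa}{8\kappa}.
$$

Letting $\varepsilon\to0$ gives the upper bound on $1-\Gamma_k(R)$.

**Part (iii), the converse.** The tasks of Theorem 3.2 belong to $\mathcal C(R)$, and (4) is available for every $\lambda>0$. Hence

$$
1-\Gamma_k(R)\ge\inf_{\lambda>0}\Big[(1-\lambda)^{2k}+\frac{T^2}{2\kappa}\Big].
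$$

Fix $\varepsilon\in(0,1)$. If $T\ge\frac{1-\varepsilon}{2}\log\kappa$, the second term is at least $(1-\varepsilon)^2\log^2\kappa/(8\kappa)$. Otherwise $\lambda=O(\log k/k)$, and for large $\kappa$,

$$
(1-\lambda)^{2k}\ge e^{-2T/(1-\lambda)}\ge\kappa^{-1+\varepsilon/2}\ge\frac{\log^2\kappa}{8\kappa}.
$$

This proves the matching lower bound.

**Part (iii), schedules.** Let $\lambda_t\doteq\beta\eta_t\in[0,1]$, and let $\lambda_{(j)}$ be the $j$-th largest of these values. The zero schedule has no gain, so assume $B\doteq\max_jj\lambda_{(j)}^2>0$.

Use the task of Appendix B.2 with $c=\lambda_{(j)}M/2$ for a maximizing $j$. Suppose the only nonzero label arrives at one of the $j$ largest steps. Then $|x^{(2)}|$ jumps to at least $2c$. Each later step multiplies $|x^{(2)}|-2c$ by $1-\lambda_t\ge0$, so $\varphi(x_k^{(2)})\ge c^2$. This event has probability $jmp(1-p)^{km-1}$. Letting $M\to\infty$, the worst case of $1-2\beta\mathcal G^{(k)}/S$ is at least

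$$
\prod_t(1-\lambda_t)^2+\frac{B\sigma^2}{2}.
$$

Suppose the second term is below $(1-\varepsilon)^2\log^2\kappa/(32\kappa)$. Since $\lambda_{(i)}\le\sqrt{B/i}$ for every $i$,

$$
\sum_t\lambda_t\le2\sqrt{Bk}\le\frac{1-\varepsilon}{2}\log\kappa,\qquad\max_t\lambda_t\le\sqrt B\to0.
$$

As in the constant case, the product is then at least $\kappa^{-1+\varepsilon/2}$ for large $\kappa$. In either case, the sum is eventually at least $(1-\varepsilon)^2\log^2\kappa/(32\kappa)$. Letting $\varepsilon\to0$ completes the proof. ∎
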